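\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Clustering Big Data Without Reading It:\\ Optimal Quantum Time vs.\ Accuracy Tradeoffs}
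\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly a quantum computer can compress $n$ points in $\R^d$ for $k$-means and $k$-median. Classically, a coreset can be built in about the time needed to read the $nd$ entries, and no faster. Known quantum constructions save on the number of points, but all of them pay at least linearly for the dimension. We show that, for constant accuracy, the quantum complexity of the problem is $\tilde\Theta(\sqrt{nkd})$ in every dimension, improving on the previous $\tO(\sqrt{nk}\,d^{3/2})$.

We then determine the price of accuracy in two regimes and find that it differs between them. When clusters far outnumber features, an $\eps$-coreset takes time $\tilde\Theta(\sqrt{nkd}/\eps^{2})$ for $k$-means and $\tilde\Theta(\sqrt{nkd}/\eps^{3/2})$ for $k$-median. When features far outnumber clusters, both take time $\tilde\Theta(\sqrt{nkd/\eps})$. Our main tool is a replacement for the quadtree in which a point is located in time $\tO(\sqrt d)$. It also lets us learn all pairwise distances of the dataset, up to $1\pm\eps$, in time $\tO(n\sqrt d/\eps)$, which is optimal for $\eps^{-2}\le d\le n/2$.
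\end{abstract}

\section{Introduction}

A dataset that is too large to cluster directly is usually replaced by a \emph{coreset}: a small weighted subset on which every choice of $k$ centers has nearly its true cost. Once the coreset is available, the size of the original data no longer matters. The time spent on building it is therefore the real cost of clustering big data.

Draganov, Saulpic and Schwiegelshohn \cite{DSS24} identified this cost for classical algorithms. They used quadtrees to avoid comparing every point with every center, and obtained a running time of $\tO(nd\log\log\Delta)$ for $n$ points in $\R^d$ with spread $\Delta$. They also observed that anything substantially faster has to give up worst-case guarantees, since a single large entry anywhere in the data matrix can decide the clustering.

That obstruction is an unstructured search problem, and a quantum computer solves it with $O(\sqrt{nd})$ queries \cite{Grover96}. This reopens the tradeoff between time and accuracy. Xue, Chen, Li and Jiang \cite{XCLJ23} gave a quantum construction of complexity $\tO(\sqrt{nk}\,d^{3/2})$ for constant accuracy and showed that the factor $\sqrt{nk}$ is needed. However, their bound is no better than reading the data once $kd\ge n$.

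The dependence on $d$ is hard to remove because the tools behind fast coresets all read whole points. A random projection combines all $d$ coordinates, and so does the address of a quadtree cell. A quantum algorithm can estimate a single distance in time $\tO(\sqrt d)$, but then it has to search through the $k$ centers. With these methods, assigning one point to a center costs about $\min(d,\sqrt{kd})$. This is the quantum counterpart of the barrier that \cite{DSS24} removed.

\paragraph{Our contributions}
We show that a point can be assigned in time $\tO(\sqrt d)$, after a preprocessing step that does not even read the centers in full. This gives coresets in time $\tO(\sqrt{nkd})$ for constant accuracy, with no dependence on the spread. We then ask the question of \cite{DSS24} in the new setting: \emph{how much time does each further gain in accuracy cost?} Table~\ref{tbl:results} gives our answer. Here $z=1$ for $k$-median and $z=2$ for $k$-means.

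\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Regime & Quantum complexity & Upper bound & Lower bound\\
\midrule
constant $\eps$, any $d$ & $\tilde\Theta(\sqrt{nkd})$ & Theorem~\ref{thm:first} & Theorem~\ref{thm:lower}(a)\\
$\eps^{-2}+\log k\lesssim d\le \eps^2k$ & $\tilde\Theta(\sqrt{nkd}\;\eps^{-1-z/2})$ & Theorem~\ref{thm:first} & Theorem~\ref{thm:lower}(b)\\
$n,d\ge \poly(k/\eps)$ & $\tilde\Theta(\sqrt{nkd}\;\eps^{-1/2})$ & Theorem~\ref{thm:second} & Theorem~\ref{thm:lower}(c)\\
\bottomrule
\end{tabular}
\caption{The complexity of finding an $\eps$-coreset, when $n$ is large enough for the coreset to be a small fraction of the data. Upper bounds count time and lower bounds count queries to entries.}
\label{tbl:results}
\end{table}

In short, we prove the following.
\begin{itemize}
\item Coresets for $k$-means and $k$-median can be found in time sublinear in both $n$ and $d$, and our running times are optimal up to logarithmic factors in each regime of Table~\ref{tbl:results}.
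\item All pairwise distances can be learned up to $1\pm\eps$ in time $\tO(n\sqrt d/\eps)$ (Theorem~\ref{thm:labels}). As a consequence, the quantum query complexity of constant-factor approximation for $k$-means and $k$-median is $\tilde\Theta(\sqrt{nkd})$.
\end{itemize}
Outside the regimes of the table we do not determine the exact dependence on $\eps$. The polynomial in the last row is large and we have not tried to optimize it.

\section{Preliminaries and Related Work}

\subsection{On Coresets and Sampling}

The dataset $P$ is an $n\times d$ matrix, which we identify with its multiset of rows. We assume $z\in\{1,2\}$, $2\le k\le n$ and $0<\eps\le 1/10$. A \emph{solution} $\calC$ is a set of at most $k$ points of $\R^d$. We write $\cost(p,\calC)=\dist(p,\calC)^z$ and $\cost(P,\calC)=\sum_p\cost(p,\calC)$, and $\opt$ is the least cost of a solution.

\begin{definition}
An \emph{$\eps$-coreset} is a set $\Omega$ of rows with weights $w_p\geq 0$ such that every solution $\calC$ satisfies $\sum_{p\in\Omega}w_p\cost(p,\calC)\in(1\pm\eps)\cost(P,\calC)$.
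\end{definition}

Our algorithms output row indices and weights. Copying the rows, if that is wanted, costs a further $|\Omega|d$. Classical polynomial-time algorithms find coresets of size
\[
m^*=\tO\big(k\eps^{-2}\min(k^{z/(z+2)},\eps^{-z})\big)
\]
for weighted inputs \cite{CLSSS22,HLW24,BCPSS24}, and this size is optimal \cite{HLW24,HHLX26}.

Let $\ell=\ln(nd/\eps)$. The notation $\tO$ hides powers of $\ell$. \emph{With high probability} (w.h.p.) means with failure probability $(nd/\eps)^{-c}$, for a constant $c$ as large as we wish. To \emph{sample with probabilities $\pi$} is to keep each $p$ independently with probability $\pi_p$, setting $w_p=1/\pi_p$ if $p$ is kept and $w_p=0$ otherwise.

As in \cite{FL11,DSS24}, the probabilities come from a crude clustering. A \emph{rough solution} is a set $A\subseteq P$ of $\tO(k)$ \emph{seeds} with an assignment $a:P\to A$ such that
\[
c(p):=\|p-a(p)\|^z\qquad\text{satisfies}\qquad \Phi:=\sum_pc(p)\le\alpha\cdot\opt
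\]
for a known $1\le\alpha=\ell^{O(1)}$. Let $n_a$ be the number of points assigned to $a$. For a solution $\calC$ put $D_a=\cost(a,\calC)$. Since $D_{a(p)}\le 2c(p)+2\cost(p,\calC)$,
\begin{equation}\label{eq:seeds}
\sum_a n_aD_a\le 4\alpha\cost(P,\calC).
\end{equation}
If $\Phi=0$, we read every ratio with $\Phi$ or its estimate in the denominator as $0$.

We use sensitivity sampling in the following form. The proof is a chaining argument in the style of \cite{CLSS22}, and we include it because we need truncated costs and inexact scores.

\begin{lemma}\label{lem:sampling}
\emph{[Proof in Section~\ref{app:sampling}]} Let $0<\eta\le1/10$ with $\log(1/\eta)=O(\ell)$. Fix $b_p\in[0,\infty]$ and put $g_\calC(p)=\min(\cost(p,\calC),b_p)$. Suppose that $s(p)\ge1/n$ and $g_\calC(p)\le s(p)\cost(P,\calC)$ for all $p$ and $\calC$. There is $\tau=O(k\ell^4/\eta^2)$ such that sampling with any probabilities $\pi_p\ge\min(1,\tau s(p))$ gives, w.h.p.,
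\[
\Big|\sum_p(w_p-1)g_\calC(p)\Big|\le\eta\cost(P,\calC)\qquad\text{for all }\calC.
\]
\end{lemma}

\subsection{Other Quantum Strategies}

The closest work is \cite{XCLJ23}, whose outline we share: compute a rough solution by repeated sampling, estimate the cluster sizes, and draw the coreset by quantum search. They assign points with a classical nearest-neighbor structure. Their approach could be improved to $\tO(d\sqrt{nk})$ by using dimension-free sample sizes, and their lower bound shows that no algorithm that reads whole points can do better. Song, Woodruff and Zhang \cite{SWZ25} give a general framework for quantum sensitivity sampling, whose time for clustering is also linear in $d$. The $q$-means algorithm and its successors \cite{KLLP19,CDLT23,CRS25} accelerate Lloyd iterations. Their running times depend on numerical parameters of the data, and they do not produce coresets.

For pairwise distances, the spectral approximation of Apers and Gribling \cite{AG23}, applied to the columns, uses $\tO(n^{3/2}\sqrt d/\eps)$ queries to entries. We are not aware of an earlier bound below both this and $nd$.

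\subsection{Quantum Subroutines}\label{ssec:quantum}

A \emph{query} returns one entry of $P$ and can be made in superposition. \emph{Time} counts queries, gates, and accesses to a memory that is written classically and read in superposition (QRAM), as in \cite{XCLJ23,AdW22}. We follow the usual convention that arithmetic on entries and random numbers, including logarithms and rounding, is exact and has unit cost. The query bounds depend neither on this convention nor on QRAM.

We need two quantum algorithms. In both, $g$ is a function on $[N]$ that can be evaluated in time $T\ge1$, and $N\le\poly(nd/\eps)$.

\begin{fact}[\cite{DHHM06}]\label{fact:min}
The positions of the $t$ smallest values of $g$ can be found w.h.p.\ in time $\tO(T\sqrt{Nt})$. If $[N]$ is split into $t$ classes and the class of an index can be evaluated in time $T$, the minimum of every class can be found in the same time.
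\end{fact}

\begin{fact}[\cite{Montanaro15}]\label{fact:mean}
Given a bound $\sigma$ on the standard deviation of $g$ at a uniformly random index, the average of $g$ can be estimated w.h.p.\ up to $\pm\sigma/t$ in time $\tO(tT)$, for any $t\ge1$.
\end{fact}

Our algorithms read from a long random string. An algorithm running in time $T$ can simulate such a string in time $\tO(T)$ without changing its output distribution \cite{Zhandry12,AdW22}. Once the string is fixed, each subroutine that we call in superposition computes a fixed function w.h.p. It can therefore be run, copied and uncomputed inside another call to Fact~\ref{fact:min} or~\ref{fact:mean}. Different steps use disjoint parts of the string. The rest of the analysis is classical, and rests on three consequences of Fact~\ref{fact:min}.

\paragraph{Sampling.} If $\pi_i$ can be evaluated in time $T$ and $\sum_i\pi_i\le t$ for a known $t\geq 1$, we can sample with probabilities $\pi$ in time $\tO(T\sqrt{Nt})$. Take independent $u_i$ uniform in $[0,1]$, find the $O(t+\ell)$ smallest ratios $u_i/\pi_i$, and keep those that are at most $1$.

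\paragraph{Races.} Let $y_i\ge0$ have sum $Y$, and let $E_i$ be independent standard exponentials. If $Y>0$, then $\min_iE_i/y_i$ is exponential with rate $Y$ and is attained at $i$ with probability $y_i/Y$. If $Y=0$, the minimum is infinite. So one race draws an index proportionally to $y_i$, and $O(\ell/\eta^2)$ races determine $Y$ up to $1\pm\eta$ w.h.p.\ \cite{Cohen97}.

\paragraph{Estimates.} Races over the coordinates give a function $\nu$, evaluated in time $\tO(\sqrt d)$, such that w.h.p.\ $\|u\|\le\nu(u)\le2\|u\|$ for every difference $u$ of two rows. Suppose that the assignment of a rough solution can be evaluated in time $T\ge\sqrt d$, and put $\hat c(p)=\nu(p-a(p))^z$. Races over the rows, with the clusters as classes, take time $\tO(T\sqrt{nk})$ and give w.h.p.\ numbers $\hat\Phi$ and $\hat n_a$ with
\begin{equation}\label{eq:estimates}
c(p)\le\hat c(p)\le4c(p),\qquad \Phi/8\le\hat\Phi\le\Phi,\qquad n_a/2\le\hat n_a\le n_a .
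\end{equation}

\section{Sublinear-Coresets}\label{sec:first}

\paragraph{Technical Preview.}
In time $\tO(\sqrt d)$ we can find a coordinate on which a vector is large. For a point $p$ itself this says little, because the large coordinates of $p$ may be shared by the whole dataset. We therefore subtract a \emph{pivot} $o$, chosen at random among the points still under consideration, and hash $p$ by one large coordinate of $p-o$. Then we recurse in each bucket with a new pivot.

Two observations make this work. A random point is at least as far from $p$ as the pivot half of the time, and then the hash separates it from $p$ with constant probability. So the recursion has logarithmic depth, whatever the spread. On the other hand, a neighbor of $p$ is unlikely to be separated from $p$ until some pivot is close to both, and that pivot is then a good answer to the nearest-neighbor query.

The hash is a form of consistent weighted sampling \cite{Ioffe10,MJ18}. Recentering at data points is familiar from vantage-point trees and data-dependent hashing \cite{Yianilos93,AR15}, and taking the best of several random trees follows \cite{CLNSS20}.

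\subsection{Pivot Trees}

Draw independent standard exponentials $E_1,\dots,E_d$ and a uniform $u\in[0,1]$. The \emph{level} of a real number $y\neq0$ is the pair $(\operatorname{sign}y,\lfloor\log_{5/4}|y|+u\rfloor)$, and $0$ has a level of its own. For a nonzero $x\in\R^d$ let
\[
i(x)=\arg\min_i E_i/x_i^2,\qquad h(x)=\big(i(x),\text{ the level of }x_{i(x)}\big).
\]
One race evaluates $h(x)$, or detects that $x=0$, in time $\tO(\sqrt d)$.

\begin{lemma}\label{lem:hash}
\emph{[Proof in Section~\ref{app:hash}]} Let $x,y\ne0$.
\begin{enumerate}
\item[(a)] $\Pr[h(x)\ne h(y)]\le14\|x-y\|/\|x\|$.
\item[(b)] If $\|x-y\|\ge\frac12\max(\|x\|,\|y\|)$, then $\Pr[h(x)\ne h(y)]\ge1/64$.
\end{enumerate}
\end{lemma}

A \emph{pivot tree} on $A\subseteq P$ is built as follows. The root holds $A$. A node holding a nonempty set $V$ draws a uniform pivot $o\in V$ and a fresh hash $h$. It discards the points of $V$ that coincide with $o$, and passes the others to children indexed by $h(p-o)$. We build $D=\lceil128\ln(4n)\rceil$ levels.

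Any row $x$ of $P$, whether or not it is in $A$, has a path in the tree. From a node with pivot $o\neq x$ it moves to the child indexed by $h(x-o)$, if that child exists. A \emph{pivot forest} consists of $O(\ell)$ independent trees, and the \emph{hubs} of $x$ are the $O(\ell^2)$ pivots on its paths.

\begin{lemma}\label{lem:hubs}
A pivot forest on $A$ can be built in time $\tO(|A|\sqrt d)$, and the hubs of a row can then be listed in time $\tO(\sqrt d)$. Let $K=56D=O(\log n)$. W.h.p., every $x\in P$ and $p\in A$ have a common hub $o$ with $\|p-o\|\le K\|p-x\|$.
\end{lemma}
\begin{proof}
Each step along a path takes one hash evaluation and one lookup in a sorted table, which gives the running times. Fix $x$ and $p$. It suffices to show that a single tree succeeds with probability $1/2$.

Consider a node whose set $V$ contains $p$, and let $q\in V$ be uniform and independent of the pivot $o$. By symmetry, $\|p-q\|\ge\|p-o\|$ with probability at least $1/2$, and then also $\|q-o\|\le2\|p-q\|$. In this case either $p$ or $q$ is discarded, or Lemma~\ref{lem:hash}(b) applies to $p-o$ and $q-o$. So the child containing $p$, taken to be empty if $p$ is discarded, has expected size at most $(1-1/128)|V|$. Hence the path of $p$ meets a pivot equal to $p$, except with probability $n(1-1/128)^D\le1/4$.

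Follow the path of $p$ until its first pivot with $\|p-o\|\le K\|p-x\|$. At every earlier node, $p-o$ and $x-o$ are nonzero, and by Lemma~\ref{lem:hash}(a) they hash differently with probability at most $14/K$. The probability that this ever happens is at most $14D/K=1/4$.
\end{proof}

In particular, the hub $o$ of $x$ that minimizes $\nu(x-o)$ is an approximate nearest neighbor:
\begin{equation}\label{eq:ann}
\|x-o\|\le\nu(x-o)\le2(K+1)\dist(x,A).
\end{equation}

\subsection{From Pivot Trees to Coresets}

We obtain a rough solution by the successive sampling of Mettu and Plaxton \cite{MP04}, without ever listing the points that remain.

\begin{lemma}\label{lem:rough}
In time $\tO(\sqrt{nkd})$ one can compute, w.h.p., a rough solution whose assignment can be evaluated in time $\tO(\sqrt d)$.
\end{lemma}
\begin{proof}
We work in rounds. Let $V$ be the set of unassigned rows, initially $P$. Draw a uniform subset $A'\subseteq V$ of $\Theta(k\ell)$ rows, by finding the rows of $V$ with the smallest random keys, and add it to the seeds. If this exhausts $V$, assign each row of $V$ to itself and stop.

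Otherwise, build a pivot forest on $A'$, and let $r(p)$ be the least value of $\nu(p-o)$ over the hubs $o$ of $p$. Let $r_0$ be the median of $r$ over $\Theta(\ell)$ independent uniform rows of $V$. Assign every $p\in V$ with $r(p)\le r_0$ to its best hub. W.h.p., more than a quarter of $V$ has $r\le r_0$ and more than a quarter has $r\ge r_0$.

It follows that there are $O(\log n)$ rounds. Membership in $V$ and the final assignment are evaluated from the stored forests and thresholds in time $\tO(\sqrt d)$. So each round takes time $\tO(\sqrt{nk}\sqrt d)$.

To bound the cost of a round, define $R$ by $R^z=8\,\opt/|V|$. At least $7/8$ of $V$ lies within $R$ of an optimal center. Group these points by that center. The groups of fewer than $|V|/(8k)$ points cover at most $1/8$ of $V$, and w.h.p.\ $A'$ meets all the other groups. Thus $3/4$ of $V$ is within $2R$ of $A'$, and \eqref{eq:ann} gives $r_0\le4(K+1)R$. The points assigned in this round cost at most $|V|r_0^z=O(K^z)\opt$.
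\end{proof}

\begin{algorithm}[tb]
\caption{Sublinear-Coreset$(P,k,\eps)$}\label{alg:first}
\begin{algorithmic}[1]
\State Compute a rough solution by Lemma~\ref{lem:rough}, and the estimates \eqref{eq:estimates}.
\State Let $m=k\eps^{-z-2}\ell^{O(1)}$ and define $\pi_p=\min\Big(1,\ m\Big(\dfrac{\hat c(p)}{\hat\Phi}+\dfrac1{|A|\,\hat n_{a(p)}}+\dfrac1n\Big)\Big)$.
\State \textbf{Output:} a sample with probabilities $\pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:first}
Algorithm~\ref{alg:first} runs in time $\tO(\sqrt{nkd}\;\eps^{-1-z/2})$ and w.h.p.\ outputs an $\eps$-coreset of size $\tO(k\eps^{-z-2})$.
\end{theorem}
\begin{proof}
By \eqref{eq:estimates}, $\sum_p\pi_p\le35m$, and each $\pi_p$ is evaluated in time $\tO(\sqrt d)$. This gives the size and the time.

For correctness we treat points near to and far from a solution separately, as in \cite{CSS21}. Let $\eta=\eps/(41\alpha)$ and $b_p=\eta^{-z}c(p)$. For a solution $\calC$, define $e_p$ by
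\[
\cost(p,\calC)=\min(\cost(p,\calC),b_p)+(D_{a(p)}-b_p)_++e_p .
\]
We bound the sampling error of each term, for all $\calC$ at once.

The first term is at most $\alpha\eta^{-z}(c(p)/\Phi)\cost(P,\calC)$. For our choice of $m$, Lemma~\ref{lem:sampling} applies with $s(p)=\alpha\eta^{-z}c(p)/\Phi+1/n$, and the error is at most $\eta\cost(P,\calC)$.

For the second term, consider the sets $S_{a,y}=\{p:a(p)=a,\ b_p<y\}$. At most $n$ of them are distinct and nonempty, and they include the whole clusters. We may take $m/|A|$ to be a large multiple of $\ell/\eta^2$, so Bernstein's inequality shows that w.h.p.\ each $S_{a,y}$ has weight $|S_{a,y}|\pm\eta n_a$. As $(D_a-b_p)_+=\int_0^{D_a}\mathbf 1[b_p<y]\,dy$, the error is at most $\eta\sum_an_aD_a$.

Finally, $e_p=(\cost(p,\calC)-b_p)_+-(D_{a(p)}-b_p)_+$. If this is nonzero, then $M=\max(\dist(p,\calC),\dist(a(p),\calC))$ exceeds $\|p-a(p)\|/\eta$. The two distances then differ by at most $\eta M$, so $|e_p|\le z\eta M^z\le3\eta D_{a(p)}$. Each cluster has weight at most $2n_a$, so the error is at most $9\eta\sum_an_aD_a$.

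By \eqref{eq:seeds}, the three errors add up to at most $41\alpha\eta\cost(P,\calC)=\eps\cost(P,\calC)$.
\end{proof}

\subsection{Compressing the Features}

Pivot trees also let us work with a set of rows without reading them. We describe each point relative to its hubs, in the spirit of metric compression \cite{IW17}, using the inner-product sketch of Daliri et al.\ \cite{DFMSZ24}.

\begin{theorem}\label{thm:labels}
In time $\tO(n\sqrt d/\eps)$ one can compute a classical label of $\tO(\eps^{-2})$ words for each row such that, w.h.p., for all rows $p,q$, the two labels give $\|p-q\|$ up to $1\pm\eps$ in classical time $\tO(\eps^{-2})$.
\end{theorem}
\begin{proof}
Build a pivot forest on $P$, let $s=\Theta(K^4/\eps^2)$, and draw uniform $u_1,\dots,u_d\in[0,1]$, shared by all rows. For each row $p$ and each of its hubs $o$, put $x=p-o$ and $\pi_i(x)=\min(1,sx_i^2/\nu(x)^2)$, with $\pi_i(0)=0$. The label stores the index of $o$, the value $\nu(x)$, and the pairs $(i,x_i)$ with $u_i\le\pi_i(x)$. As $\sum_i\pi_i(x)\le s$, this takes time $\tO(\sqrt{ds})$ per row.

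Given two labels, choose the common hub $o$ that minimizes $\nu(p-o)$. By Lemma~\ref{lem:hubs}, $x=p-o$ and $y=q-o$ have norm at most $3K\|p-q\|$. Sum $x_iy_i/\min(\pi_i(x),\pi_i(y))$ over the coordinates stored for both. This is an unbiased estimate of $\ip xy$ with variance at most
\[
\sum_i\frac{\nu(x)^2y_i^2+\nu(y)^2x_i^2}{s}\le\frac{8\|x\|^2\|y\|^2}{s}.
\]
Estimate $\ip xx$ and $\ip yy$ in the same way. By Chebyshev's inequality we obtain $\|x-y\|^2=\|p-q\|^2$ up to $1\pm\eps$ with probability $3/4$. Repeat with $O(\ell)$ independent choices of the $u_i$ and take the median.
\end{proof}

Without further queries, one can find a Euclidean point set consistent with the labels and project it randomly. So a Johnson--Lindenstrauss embedding of the dataset has query complexity $\tO(n\sqrt d/\eps)$. We can also solve the clustering problem itself.

\begin{corollary}\label{cor:approx}
A constant-factor approximation for $k$-means or $k$-median, given as $k$ row indices, can be found w.h.p.\ in quantum time $\tO(\sqrt{nkd})$, followed by a polynomial-time classical computation on $\tO(k)$ points that makes no queries.
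\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:first} with $\eps=1/10$, and then Theorem~\ref{thm:labels} to the coreset. Scale the estimates so that they are upper bounds, and take their shortest-path closure. This is a metric within a constant factor of the true one. Run a constant-factor algorithm for weighted metric instances, such as \cite{MP03}. Restricting the centers to the coreset loses at most a further factor $2^z$.
\end{proof}

\section{Reducing the Impact of the Accuracy}\label{sec:second}

We now show that the factor $\eps^{-1-z/2}$ drops to $\eps^{-1/2}$ when there are many features.

\paragraph{Overview of the Approach}
Algorithm~\ref{alg:first} searches the entire matrix for every one of its $m$ samples. We can now afford this for only $\tO(k/\eps)$ samples, which is fewer than a coreset needs. We spend a first batch of them on learning the directions in which points leave their seeds. A point that is correlated with one of these directions can be recognized from a few fixed columns, and a point close to its seed can be found by sampling its cluster uniformly. Sampling these \emph{visible} points involves no search over the columns.

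The remaining \emph{hidden} points are far from their seeds, in directions that are nearly orthogonal to one another. No $k$ centers can lower their cost noticeably. Thus only their total cost matters, and a small sample with the right total is enough. That unstructured directions contribute a fixed cost is also the idea behind \cite{FSS20}. Here we must identify them without access to a singular value decomposition.

In this section, $\poly$ stands for a polynomial in $k$, $1/\eps$ and $\ell$. A function of a row is \emph{cheap} if it can be evaluated in time $\poly$.

\subsection{Computing a Cheap Assignment}

Herold et al.\ \cite{HNSVW25} showed that an approximate nearest neighbor among few centers can be found by reading few coordinates. We use a simple version based on a tournament.

\begin{lemma}\label{lem:cheap}
In time $\tO(\sqrt{nkd})+\sqrt d\poly$ one can compute, w.h.p., a rough solution with a cheap assignment.
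\end{lemma}
\begin{proof}
Take the seeds of Lemma~\ref{lem:rough} and remove duplicates. For each pair of seeds $a,b$, store $\nu(a-b)$ and draw $\Theta(\ell)$ coordinates proportionally to $(a_i-b_i)^2$. At a row $p$, say that $a$ \emph{beats} $b$ if $|p_i-a_i|<|p_i-b_i|$ for a strict majority of these coordinates. A coordinate can fail this test only if $|a_i-b_i|\le2|p_i-a_i|$, which has probability at most $4\|p-a\|^2/\|a-b\|^2$. So w.h.p., at every row, $a$ beats each $b\ne a$ with $\|a-b\|\ge4\|p-a\|$.

Let $R(a)$ be the largest $\nu(a-b)$ over the seeds $b$ that $a$ does not beat, including $b=a$. Let $a(p)$ minimize $R$; this is cheap. Let $a^*$ be the seed nearest to $p$, at distance $r$, so that $R(a^*)\le8r$. One of $a^*$ and $a(p)$ does not beat the other, and hence $\|a^*-a(p)\|\le\max(R(a^*),R(a(p)))\le8r$. Therefore $\|p-a(p)\|\le9r$.
\end{proof}

Fix this rough solution and its estimates \eqref{eq:estimates}. Let $\eta$ be a sufficiently small constant times $\eps/\alpha$, and set
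\[
\delta=\eta/k,\qquad t=\Theta(\ell/\delta)=\tO(k/\eps),\qquad \pi_p=\min\big(1,\ t\,\hat c(p)/\hat\Phi\big).
\]
Sampling with these probabilities takes time
\begin{equation}\label{eq:budget}
\tO\big(\sqrt{nt}\,(\sqrt d+\poly)\big)=\tO\big(\sqrt{nkd/\eps}\big)+\sqrt n\poly .
\end{equation}

\subsection{Separating Visible and Hidden Points}

Write $v_p=p-a(p)$. Two vectors are \emph{correlated} if $|\ip uv|>\delta\|u\|\|v\|$. Let $\Gamma(p)$ be the set of rows $q$ such that $v_q$ is correlated with $v_p$. For a set $S$ of rows, put $c(S)=\sum_{p\in S}c(p)$ and $c_w(S)=\sum_{p\in S}w_pc(p)$.

\begin{lemma}\label{lem:split}
In time \eqref{eq:budget} plus $\sqrt d\poly$ one can construct a cheap function $\theta\ge0$ such that, with probability $0.98$, $\sum_p\theta(p)\le\poly\cdot\,\Phi$ and every point of $H:=\{p:\hat c(p)>\theta(p)\}$ satisfies:
\begin{enumerate}
\item[(H1)] $c(p)\ge\eta^{-3}\Phi/n_{a(p)}$;
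\item[(H2)] $v_p$ is not correlated with any difference of two seeds;
\item[(H3)] $c(\Gamma(p))\le\delta\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sample a set $B$ with probabilities $\pi$. A fixed set $S$ with $c(S)>\delta\Phi$ is missed with probability at most $e^{-t\delta}$. So w.h.p.\ $B$ meets $\Gamma(p)$ for every $p$ that violates (H3).

Let $U$ consist of the nonzero vectors among the $v_q$ with $q\in B$ and the differences of seeds. For each $u\in U$ draw $L=\Theta(\ell/\delta^2)$ coordinates proportionally to $u_i^2$. Define
\[
\rho(p)=\sum_{u\in U}\ \sum_{i\text{ drawn for }u}\left|\frac{v_{p,i}\,\nu(u)}{u_i}\right|^z,
\qquad
\theta(p)=\frac{16\rho(p)}{\delta^2}+\frac{32\hat\Phi}{\eta^3\hat n_{a(p)}} .
\]
With the values $\nu(u)$ stored, both functions are cheap.

For a coordinate $i$ drawn for $u$, the variable $Y=v_{p,i}\|u\|/u_i$ has $\E Y=\ip{v_p}{u}/\|u\|$ and $\E Y^2\le\|v_p\|^2$. Hence $\E\rho(p)\le4|U|L\,c(p)$, and Markov's inequality bounds $\sum_p\theta(p)$ with probability $0.99$.

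If $v_p$ is correlated with $u$, the Paley--Zygmund inequality gives $\Pr[|Y|\ge\delta\|v_p\|/2]\ge\delta^2/4$. So w.h.p.\ every $p$ for which $v_p$ is correlated with a vector of $U$ has $\rho(p)\ge\delta^2c(p)/4$, and then $\theta(p)\ge4c(p)\ge\hat c(p)$. Thus no point of $H$ is correlated with a vector of $U$, which gives (H2) and (H3). For (H1), note that $p\in H$ implies $4c(p)>32\eta^{-3}\hat\Phi/\hat n_{a(p)}\ge4\eta^{-3}\Phi/n_{a(p)}$.
\end{proof}

The points of $H$ are the hidden ones. Call weights $w\ge0$ on $H$ \emph{diffuse} if
\[
c_w(H)\le6\Phi\qquad\text{and}\qquad c_w(H\cap\Gamma(p))\le6\delta\Phi\quad\text{for all }p\in H.
\]
By (H3), the unit weights are diffuse. Call a solution \emph{close} if $n_aD_a\le\Phi/\eta$ for every seed $a$.

\begin{lemma}\label{lem:hidden}
Let $w$ be diffuse. If $\calC$ is close, then $\sum_{p\in H}w_p\cost(p,\calC)=c_w(H)\pm O(\eta\Phi)$. Otherwise, $\sum_{p\in H}w_p\cost(p,\calC)\le O(\alpha\eta)\cost(P,\calC)$.
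\end{lemma}
\begin{proof}
If $\Phi=0$ then $H$ is empty, so assume $\Phi>0$. Let $M=\max_an_aD_a$. By (H1), $D_{a(p)}\le\eta^3c(p)M/\Phi$ for $p\in H$.

If $\calC$ is not close, then $\Phi<\eta M$. From $\cost(p,\calC)\le2c(p)+2D_{a(p)}$, the sum is at most $12\Phi+12\eta^3M\le24\eta M$. We conclude by \eqref{eq:seeds}.

If $\calC$ is close, then $\dist(a(p),\calC)\le\eta\|v_p\|$, so $\cost(p,\calC)\le(1+\eta)^2c(p)$. This gives the upper bound.

For the lower bound, put $e_p=v_p/\|v_p\|$. For a center $x\in\calC$, let $b$ be its nearest seed, and let $y_x$ be the unit vector along $x-b$ (or $0$ if $x=b$). Take $p\in H$ and $a=a(p)$. In the decomposition $x-a=(x-b)+(b-a)$, the first term has norm at most $\|x-a\|$ and the second at most $2\|x-a\|$. By (H2),
\[
|\ip{e_p}{x-a}|\le\beta\|x-a\|,\qquad\text{where }\beta=|\ip{e_p}{y_x}|+2\delta .
\]
Hence $\|p-x\|^2\ge\|v_p\|^2-2\beta\|v_p\|\|x-a\|+\|x-a\|^2\ge(1-\beta^2)\|v_p\|^2$. As $z\le2$, this implies $\|p-x\|^z\ge(1-\beta^2)c(p)$, and so
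\begin{equation}\label{eq:gain}
\cost(p,\calC)\ge c(p)\Big(1-8\delta^2-2\sum_{x\in\calC}\ip{e_p}{y_x}^2\Big).
\end{equation}
The matrix $\Sigma=\sum_{p\in H}w_pc(p)e_pe_p^\top$ has the same nonzero eigenvalues as the matrix with entries $\ip{e_p}{e_q}w_qc(q)$ for $p,q\in H$. Row $p$ of the latter has absolute sum at most $c_w(H\cap\Gamma(p))+\delta c_w(H)\le12\delta\Phi$. Therefore $y_x^\top\Sigma y_x\le12\delta\Phi$. Summing \eqref{eq:gain} gives the lower bound $c_w(H)-48\delta^2\Phi-24k\delta\Phi$, and $k\delta=\eta$.
\end{proof}

It remains to find sparse diffuse weights with the right total. A sample of size $t$ does not estimate $c(H)$ accurately enough, so we correct it by quantum mean estimation.

\begin{lemma}\label{lem:rescale}
\emph{[Proof in Section~\ref{app:rescale}]} In time \eqref{eq:budget} plus $\sqrt d\poly$ one can find, with probability $0.98$, diffuse weights $w$ supported on $O(t)$ points with $c_w(H)=c(H)\pm O(\eta\Phi)$.
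\end{lemma}

\subsection{From the Two Samples to an Optimal Coreset}

\begin{algorithm}[tb]
\caption{High-Accuracy-Coreset$(P,k,\eps)$}\label{alg:second}
\begin{algorithmic}[1]
\State Compute a rough solution by Lemma~\ref{lem:cheap}, the estimates \eqref{eq:estimates}, and $\theta$ by Lemma~\ref{lem:split}.
\State Let $s(p)=8\alpha\big(\theta(p)/\hat\Phi+1/\hat n_{a(p)}\big)$. Sample with probabilities $\min(1,\tau s(p))$, for $\tau$ as in Lemma~\ref{lem:sampling}, and discard the sampled points that lie in $H$.
\State Add the weighted points of Lemma~\ref{lem:rescale}, and call the union $\Omega$.
\State Sample columns that preserve the distances in $\Omega$, and read the resulting submatrix.
\State \textbf{Output:} the rows and weights chosen by a classical coreset algorithm on the submatrix.
\end{algorithmic}
\end{algorithm}

The last two lines of Algorithm~\ref{alg:second} rely on an extension theorem.

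\begin{fact}[\cite{MMMR18}]\label{fact:extension}
Let $S\subset\R^d$ be finite, and let $f:S\to\R^{d'}$ preserve distances up to $1\pm\eps^2$. For every $x\in\R^d$ there is $x'\in\R^{d'+1}$ with $\|x'-(f(p),0)\|=(1\pm O(\eps))\|x-p\|$ for all $p\in S$.
\end{fact}

\begin{theorem}\label{thm:second}
With probability $2/3$, an $\eps$-coreset of the optimal size $m^*$ can be computed in time
\[
\tO\Big(\sqrt{nkd/\eps}+(\sqrt n+\sqrt d)\cdot(k/\eps)^{O(1)}\Big).
\]
\end{theorem}
\begin{proof}
We analyze Algorithm~\ref{alg:second}. A point $p\notin H$ has $c(p)\le\theta(p)$, so by \eqref{eq:seeds},
\[
\cost(p,\calC)\le2c(p)+2D_{a(p)}\le s(p)\cost(P,\calC).
\]
Apply Lemma~\ref{lem:sampling} with $b_p=0$ on $H$ and $b_p=\infty$ elsewhere. It shows that line~2 preserves the cost of $P\setminus H$ up to $\eta\cost(P,\calC)$. The scores $s$ are cheap and sum to $\poly$, so drawing the sample takes time $\sqrt n\poly$. Testing its points for membership in $H$ takes time $\sqrt d\poly$.

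Next apply Lemma~\ref{lem:hidden} both to the unit weights and to those of Lemma~\ref{lem:rescale}. Whether or not $\calC$ is close, the two costs of $H$ differ by $O(\alpha\eta)\cost(P,\calC)$. So $\Omega$ is an $\eps$-coreset of size $\poly$.

In line~4, let $\sigma_i$ be the maximum of $(p_i-q_i)^2/\nu(p-q)^2$ over pairs of points of $\Omega$ that do not coincide. These scores sum to at most $|\Omega|^2$. After storing the values $\nu(p-q)$, each score is evaluated in time $\poly$. Sample column $i$ with probability $\min(1,\Theta(\ell\eps^{-4})\sigma_i)$, and divide it by the square root of this probability. This takes time $\sqrt d\poly$ and keeps $\poly$ columns. By Chernoff's bound, it preserves all distances in $\Omega$ up to $1\pm\eps^2$ w.h.p.

Append a zero column to the submatrix. By Fact~\ref{fact:extension}, every solution in $\R^d$ has a counterpart in the new space under which each point of $\Omega$ has the same cost up to $1\pm O(\eps)$. Hence an $\eps$-coreset of the submatrix is an $O(\eps)$-coreset of $\Omega$, and so of $P$. We compute one of size $m^*$ classically, with probability $0.9$, and rescale $\eps$ by a constant.
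\end{proof}

\section{The Limits of Quantum Compression}\label{sec:lower}

Returning every row requires no queries, so a lower bound must ask for some compression. Very little is enough.

\begin{theorem}\label{thm:lower}
There are constants $\gamma_0,\gamma_1>0$ with the following property. Suppose that a quantum algorithm outputs, on every input and with probability $2/3$, an $\eps$-coreset of at most $\gamma_0n$ rows. Then its number of queries is
\begin{enumerate}
\item[(a)] $\Omega(\sqrt{nkd})$, if $n\ge4k$;
\item[(b)] $\Omega(\sqrt{nkd}\;\eps^{-1-z/2})$, if $n\ge k\eps^{-z-2}$ and $\max(\eps^{-2},\gamma_1\log k)\le d\le\eps^2k$;
\item[(c)] $\Omega(\sqrt{nkd/\eps})$, if $n,d\ge100k/\eps$.
\end{enumerate}
For $k\le\gamma_0n$, bound (a) also holds for finding $k$ rows that form a solution with any finite approximation ratio.
\end{theorem}

\subsection{A Search Problem}

Let $\calE$ be a family of \emph{patterns}, each a set of one or two columns out of at most $2r$. We require that each column lies in at most a $1/r$ fraction of the patterns, and that the column permutations preserving $\calE$ act transitively on it. A \emph{planted matrix} is a $0/1$ matrix made of $t$ blocks of $s$ rows, with $s$ even. In each block, one \emph{planted} row is the indicator of a pattern and the other rows are zero.

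\begin{lemma}\label{lem:search}
\emph{[Proof in Section~\ref{app:search}]} There is a constant $\gamma>0$ such that each of the following tasks needs $\Omega(t\sqrt{sr})$ quantum queries.
\begin{enumerate}
\item[(a)] On every planted matrix, find all planted rows with probability $2/3$.
\item[(b)] On a uniformly random planted matrix, output with probability $1/3$ a list of at most $\gamma ts$ rows that contains at least $t/10$ planted rows.
\end{enumerate}
\end{lemma}

In each case of Theorem~\ref{thm:lower} we choose $t\le n/4$, $r=\Theta(d)$ and $s=2\lfloor n/(2t)\rfloor$, so that $ts\ge n/2$. We build $P$ from a random planted matrix in such a way that each entry of $P$ depends on at most one known position of that matrix. The $n-ts$ leftover rows copy a fixed unplanted point. We then show that, with probability at least $1/2$, every $\eps$-coreset of $P$ contains $t/10$ planted rows. Lemma~\ref{lem:search}(b), with $\gamma_0=\min(\gamma/2,1/4)$, gives the lower bound $\Omega(\sqrt{ntd})$.

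\subsection{The Hard Datasets}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $t=k-1$, let the patterns be the $d$ single columns, and multiply the $j$-th block by $j$. The dataset consists of copies of the origin and $k-1$ other distinct points. For each planted point there is a solution under which only that point has positive cost, so every coreset contains all of them. Since $\opt=0$, so does every solution with a finite ratio.
\end{proof}

The next dataset adapts the size lower bound of Huang, Li and Wu \cite{HLW24}. We arrange for each important point to differ in only two entries from a point of no importance.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
By (a), we may assume that $R=\lfloor1/(1200\eps)\rfloor\ge1$. Let $r$ be the largest multiple of $R^2$ that is at most $d/3$. Reserve $2r$ columns, with basis vectors $f_1,\dots,f_r$ and $e_1,\dots,e_r$. Split $[r]$ into groups of size $R^2$, and write $i\sim j$ if $i$ and $j$ are in the same group. The patterns are the pairs $\{f_i,e_j\}$ with $i\sim j$. They meet our requirements, and there are $rR^2\le k/3$ of them.

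Let $b=r/R^z$ and $N=\lfloor k/(3b)\rfloor\geq 1$. In the remaining columns choose unit vectors $u_1,\dots,u_N$ with pairwise inner products at most $1/2$, which is possible as $d\ge\gamma_1\log k$. For each $q\in[N]$ we use $rR^2$ blocks, so $t=NrR^2=\Theta(kR^{z+2})$. In these blocks, the unplanted rows equal $u_q$, and a row planted with pattern $\{f_i,e_j\}$ equals
\[
p_{ijq}=u_q+5Rf_i+Re_j .
\]
There are $t$ possible points $p_{ijq}$, and each is absent with probability at most $1/e$. By Markov's inequality, at least $t/5$ of them are present with probability more than $1/2$.

Fix an $\eps$-coreset. Let $\Delta_{ijq}$ be its total weight on $p_{ijq}$ minus the multiplicity of that point in $P$. It suffices to show $\sum|\Delta_{ijq}|\le t/10$, because each present point that the coreset omits contributes at least $1$.

Split $[r]$ into $R^z$ batches of size $b$. For a batch $I$ and signs $\sigma_{ijq}\in\{\pm1\}$, consider the solution with centers
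\[
u_q,\qquad 5Rf_i+Re_j\quad(i\notin I,\ j\sim i),\qquad x_{iq}=5Rf_i+4Ru_q+\sum_{j\sim i}\sigma_{ijq}e_j\quad(i\in I),
\]
where $q$ ranges over $[N]$. There are at most $k/3$ centers of each kind. Unplanted rows cost $0$, and planted rows with $i\notin I$ cost $1$. For $i\in I$,
\[
\|p_{ijq}-x_{iq'}\|^2=18R^2+1-8R\ip{u_q}{u_{q'}}-2R\sigma_{ijq'} .
\]
This is minimized at $q'=q$, and all other centers are at distance at least $5R$. So $p_{ijq}$ costs $(F-2R\sigma_{ijq})^{z/2}\le18R^z$, where $F=18R^2-8R+1$. Flipping its sign changes its cost by $\kappa=(F+2R)^{z/2}-(F-2R)^{z/2}\ge R^{z-1}/3$.

Take $\sigma$ to be the signs of $\Delta$, and subtract the coreset guarantees for $\sigma$ and $-\sigma$. If $t_I$ planted rows have $i\in I$, we get
\[
\kappa\sum_{i\in I}\sum_{j,q}|\Delta_{ijq}|\le2\eps\,(t+18R^zt_I).
\]
Summing over the batches gives $\sum|\Delta_{ijq}|\le38\eps R^zt/\kappa\le114\eps Rt\le t/10$.
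\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $t=\lceil(k-1)/\eps\rceil$, let the patterns be the $d$ single columns, and let $P$ be the planted matrix itself. Let $\mu_i$ be the multiplicity of the basis vector $e_i$. The expected number of colliding pairs is at most $t^2/(2d)\le t/100$. So with probability $0.9$, at least $0.9t$ distinct basis vectors are present.

Suppose that an $\eps$-coreset has fewer than $t/10$ planted rows. Let $J$ be the set of their columns, and let $w_i$ be the total weight on $e_i$. Then $\sum_{i\in J}\mu_i\le|J|+t/10\le t/5$. The solution $\{0\}$ shows that $\sum_{i\in J}w_i\ge0.9t$. Hence $\sum_{i\in J}(w_i-\mu_i)\ge0.7t$, and some $J'\subseteq J$ with $|J'|\le k-1$ has
\[
\sum_{i\in J'}(w_i-\mu_i)\ge\min\big(0.7t,\ 7(k-1)\big)>2\eps t .
\]
But this sum is the difference between the errors of the coreset on $\{0\}$ and on $\{0\}\cup\{e_i:i\in J'\}$. Each of these errors is at most $\eps t$ in absolute value, a contradiction.
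\end{proof}

The same search problem shows that Theorem~\ref{thm:labels} is tight.

\begin{theorem}\label{thm:lowerdist}
If $\eps^{-2}\le d\le n/2$, then estimating all pairwise distances up to $1\pm\eps$, with probability $2/3$, needs $\Omega(n\sqrt d/\eps)$ queries.
\end{theorem}
\begin{proof}
Let $q=\lfloor1/(16\eps^2)\rfloor$ and $s=2\lfloor d/(2q)\rfloor$. The first $d$ rows are $e_1,\dots,e_d$. Each other row $p$ contains $q$ disjoint segments of $s$ entries. One entry of each segment equals $1/\sqrt q\ge4\eps$, and the rest of the row is zero. Since $\|p-e_i\|^2=2-2p_i$, the estimates reveal all nonzero entries. Apply Lemma~\ref{lem:search}(a) with the $t=(n-d)q$ segments as blocks and $r=1$.
\end{proof}

\subsection{Takeaways}
The two accuracy exponents have a common explanation. When centers are plentiful, a solution can serve every region of the data and still have centers left to probe fine structure. In dataset (b), that structure is spread over all the columns, so each point of the coreset must be searched for. When features are plentiful, whatever $k$ centers can probe shows up in a small set of columns, and only $\tO(k/\eps)$ points require a full search. Dataset (b) also shows that Theorem~\ref{thm:second} cannot hold without an additive term.

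\section{Conclusion}

We have shown that quantum algorithms can give the full coreset guarantee in time sublinear in both the number of points and the number of features. The complexity is $\tilde\Theta(\sqrt{nkd})$ for constant accuracy, and we found the exact exponent of $\eps$ when either clusters or features dominate.

Two questions stand out. The first is how the exponent of $\eps$ changes as $d$ grows from $\eps^2k$ to $\poly(k/\eps)$. The second concerns dimension reduction. Our labels determine a Johnson--Lindenstrauss embedding with an optimal number of queries, but we do not know how to write down its vectors in time $\tO(n\sqrt d/\eps)$.

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

Solutions of cost $0$ are trivial. For the others, put $\lambda=1/\cost(P,\calC)$ and $g_p=\lambda g_\calC(p)$, so that $0\le g_p\le s(p)$ and $\sum_pg_p\le1$. Write $\err(g)=\sum_p(w_p-1)g_p$.

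\paragraph{Nets.} We claim that, for $\eta/40\le\delta\le1$, there is a set of $\exp(O(k\ell^2/\delta^2))$ vectors that contains, for every such $g$, a vector $g'$ with
\begin{equation}\label{eq:net}
|g_p-g'_p|\le\delta\,(g_p+1/n)\qquad\text{for all }p.
\end{equation}
Let $\beta=\delta/100$. By \cite{NN19}, there is a map $\phi:\R^d\to\R^{d'}$ with $d'=O(\beta^{-2}\log n)$ such that $\|\phi(p)-\phi(x)\|=(1\pm\beta)\|p-x\|$ for all $p\in P$ and $x\in\R^d$. Let $\tilde g_p$ be the minimum of $\lambda b_p$ and the numbers $\lambda\|\phi(p)-\phi(x)\|^z$ for $x\in\calC$. Then $\tilde g_p=(1\pm3\beta)g_p\le2$.

Compare each of these numbers with each multiple of $\beta/n$ in $[0,3]$. For one center $x$, the comparisons are the signs of $O(n^2/\beta)$ affine functions of $\lambda^{2/z}(1,\phi(x),\|\phi(x)\|^2)\in\R^{d'+2}$, so they have $(n/\beta)^{O(d')}$ possible outcomes. The comparisons for $\lambda b_p$ depend only on $\lambda$ and have $O(n^2/\beta)$ outcomes. In total there are $\exp(O(k\ell^2/\delta^2))$ outcomes. Two solutions with the same outcome have $|\tilde g_p-\tilde g'_p|\le\beta/n$ for all $p$, which implies \eqref{eq:net}. We keep one solution for each outcome.

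\paragraph{Chaining.} Let $\delta_j=2^{-j}$, and let $J$ be the first index with $\delta_J\le\eta/20$. Put $g^0=0$, and for $1\le j\le J$ let $g^j$ satisfy \eqref{eq:net} with $\delta_j$. The link $f=g^j-g^{j-1}$ has $|f_p|\le3\delta_j(g_p+1/n)$. So $|f_p|\le6\delta_js(p)$ and $\sum_p|f_p|\le6\delta_j$.

Points with $\pi_p=1$ contribute no error. The other terms of $\err(f)$ are independent, have mean zero, are bounded by $6\delta_j/\tau$, and have total variance at most $36\delta_j^2/\tau$. There are $\exp(O(k\ell^2/\delta_j^2))$ links at level $j$. By Bernstein's inequality, w.h.p.\ all of them satisfy
\[
|\err(f)|=O\Big(\sqrt{k\ell^2/\tau}+k\ell^2/(\delta_j\tau)\Big).
\]
Since $J=O(\ell)$, a large enough $\tau=O(k\ell^4/\eta^2)$ gives $|\err(g^J)|\le\eta/4$ for all $g$.

W.h.p.\ we also have $\sum_pw_p\le2n$, because $s(p)\ge1/n$. Hence
\[
|\err(g-g^J)|\le\delta_J\sum_p(w_p+1)(g_p+1/n)\le\delta_J\big(5+|\err(g)|\big).
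\]
The last two bounds give $|\err(g)|\le\eta$.\qed

\subsection{Proof of Lemma~\ref{lem:hash}}\label{app:hash}

(a) Let $\bar x=x/\|x\|$ and $\bar y=y/\|y\|$. The total variation distance between the laws of $i(x)$ and $i(y)$ is
\[
\beta=\tfrac12\sum_i|\bar x_i^2-\bar y_i^2|\le\tfrac12\|\bar x-\bar y\|\,\|\bar x+\bar y\|\le\|\bar x-\bar y\|\le2\|x-y\|/\|x\| .
\]
We have $i(x)=i(y)=i$ whenever $E_i/\min(\bar x_i^2,\bar y_i^2)<E_j/\max(\bar x_j^2,\bar y_j^2)$ for all $j\ne i$. This has probability at least $\min(\bar x_i^2,\bar y_i^2)/(1+\beta)$. Summing over $i$, the two indices agree with probability at least $(1-\beta)/(1+\beta)\ge1-2\beta$.

Now fix $i$ with $x_i\neq0$, and let $\xi_i=|x_i-y_i|/|x_i|$. The levels of $x_i$ and $y_i$ differ with probability at most $10\xi_i$. This is trivial if $\xi_i\ge1/10$. Otherwise the signs agree, and the probability is $|\log_{5/4}(y_i/x_i)|\le5\xi_i$. Since $i(x)$ is independent of $u$, the levels differ at coordinate $i(x)$ with probability at most
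\[
10\sum_i\bar x_i^2\xi_i=\frac{10}{\|x\|^2}\sum_i|x_i||x_i-y_i|\le10\|x-y\|/\|x\| .
\]
Adding $2\beta$ proves (a).

(b) Let $\zeta=\Pr[h(x)\ne h(y)]$, and let $G$ be the set of coordinates with $x_i\ne0$ and $4/5\le y_i/x_i\le5/4$. If the hashes agree, then $i(x)=i(y)\in G$. So the parts of $x$ and $y$ outside $G$ have norms at most $\sqrt\zeta\|x\|$ and $\sqrt\zeta\|y\|$. On $G$ we have $|x_i-y_i|\le|x_i|/4$. Hence $\|x-y\|\le(1/4+2\sqrt\zeta)\max(\|x\|,\|y\|)$, and the hypothesis forces $\zeta\ge1/64$.\qed

\subsection{Proof of Lemma~\ref{lem:rescale}}\label{app:rescale}

We may assume $\Phi>0$. Membership in $H$ is evaluated in time $T=\tO(\sqrt d)+\poly$. Sample $H$ afresh with probabilities $\pi$, obtaining weights $w'$. If $\pi_p<1$, then $c(p)/\pi_p\le\Phi/t$. So by Chernoff's bound, each fixed $S\subseteq H$ satisfies w.h.p.
\begin{equation}\label{eq:chernoff}
c(S)/2-\delta\Phi\le c_{w'}(S)\le2c(S)+\delta\Phi .
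\end{equation}
Apply this to $H$ and to the sets $H\cap\Gamma(p)$ for $p\in H$. With (H3), it shows that $\lambda w'$ is diffuse for every $\lambda\in[0,2]$. It also shows that some such $\lambda$ has $|\lambda c_{w'}(H)-c(H)|\le2\delta\Phi$. It therefore suffices to estimate $c_{w'}(H)$ and $c(H)$ up to $O(\eta\Phi)$, and to output $\lambda w'$ for the $\lambda\in[0,2]$ that fits the estimates best.

Races give $c(p)$ up to $1\pm\eta$ for all sampled points in time $\sqrt d\poly$. This estimates $c_{w'}(H)$. It also estimates the cost of the hidden points with $\pi_p=1$, since all of them were sampled. What remains is $c(H_0)$, where $H_0=\{p\in H:\pi_p<1\}$. Note that $\sum_{p\in H_0}c(p)^2\le\Phi^2/t$.

For $p\in H_0$, add up three independent copies of $\min_iE_i/v_{p,i}^2$. The sum is distributed as $Z/\|v_p\|^2$, where $Z$ has the Gamma distribution of shape $3$, and $\E Z^{-2}=1/2$. Raising the sum to the power $-z/2$ and dividing by $\E Z^{-z/2}$ gives a variable with mean $c(p)$ and second moment $O(c(p)^2)$. Let $X_{p,1},\dots,X_{p,J}$ be independent copies of this variable, with $J=\lceil\eta^{-2}\rceil$, and put $X_{p,j}=0$ for $p\notin H_0$.

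Once the random string is fixed, $g(p,j)=nX_{p,j}$ is a function on $P\times[J]$ that is evaluated in time $\tO(T)$. Over the choice of the string, its average has expectation $c(H_0)$ and variance $O(\Phi^2/(tJ))$, and its mean square has expectation $O(n\Phi^2/t)$. So with probability $0.99$, its average is $c(H_0)\pm O(\eta\Phi)$ and its standard deviation is $O(\hat\Phi\sqrt{n/t})$. Fact~\ref{fact:mean} then estimates the average up to $\eta\Phi$ with $\tO(1+\sqrt{n/t}/\eta)$ evaluations. As $t\ge1/\eta$, this is $\tO(\sqrt{nt})$, which fits within \eqref{eq:budget}.\qed

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}

(a) We use the adversary bound of Ambainis \cite{Ambainis02}. Suppose that inputs with different answers are related so that each input has at least $M$ partners. Let $l_{x,i}$ count the partners of $x$ that differ from it at position $i$. If $l_{x,i}\,l_{y,i}\le L$ for all related $x,y$ that differ at $i$, then $\Omega(M/\sqrt L)$ queries are needed.

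The planted rows determine the parity of the number of blocks that are planted in their upper half. Relate two matrices if they differ in exactly one block, and that block is planted in opposite halves. Then $M=t(s/2)|\calE|$. If related matrices have $x_i=1$ and $y_i=0$, then $l_{x,i}\le(s/2)|\calE|$ and $l_{y,i}\le|\calE|/r$. The bound is $\Omega(t\sqrt{sr})$.

(b) Suppose that $T$ queries suffice. We solve task (a). Given any planted matrix, permute its blocks at random. Then, independently in each block, apply a random permutation of the rows and a random symmetry of $\calE$. The result is a uniformly random planted matrix that is independent of the permutation of the blocks. Run the algorithm on it, discard the list if it is too long, and undo the permutations. Each planted row of the original matrix is listed with probability at least $1/30$.

Repeat this $j$ times. The union of the lists has at most $j\gamma ts$ rows, and with probability $0.9$ it misses at most $10e^{-j/30}t$ planted rows. If $N$ bits contain at most $m$ ones, all the ones can be found with $O(\sqrt{Nm})$ queries \cite{BCWZ99}. Use this first on the listed rows, and then on the blocks in which nothing was found. This solves task (a) with
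\[
jT+O\big(\sqrt{j\gamma}+e^{-j/30}\big)\,t\sqrt{sr}
\]
queries. Choosing the constant $j$ large and then $\gamma$ small gives $T=\Omega(t\sqrt{sr})$.\qed

\end{document}
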